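\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{C_f^{\otimes}}
\newcommand{\Ci}{C_f^{(i)}}

\title{A Short Convergence Proof for Block-Coordinate Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Lacoste-Julien, Jaggi, Schmidt and Pletscher for the randomized block-coordinate Frank-Wolfe algorithm. The proof follows the \emph{slack} between the claimed error bound and the expected error. One inequality for its increments gives both halves of the theorem: the slack cannot become negative, and wherever it grows slowly the duality gap is small. We obtain the original constants for every number of blocks and iterations, with predefined step-sizes or line-search. The same inequality covers approximate oracles and averaged iterates.
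\end{abstract}

\section{Introduction}

The algorithm of \citet{FW56} is a standard tool for convex problems over sets on which linear functions are easy to minimize. When the set is a product of $n$ blocks, as in the dual of the structural support vector machine (SVM), \citet{LJSP13} showed that it suffices to update one random block per iteration. Their main theorem gives an $O(1/k)$ rate for the expected error and for the best expected \emph{duality gap}, the quantity used to decide when to stop.

The gap is the harder half, because it need not decrease along the iterates. The usual analysis derives the error bound from a descent inequality, and then returns to that inequality for a second calculation. This involves summation by parts, or estimates for sums of step-sizes and their squares, or an optimized cut-off (Table~\ref{tab:proofs} compares these proofs).

In this paper we remove the second calculation. We subtract the claimed rate from the descent inequality \emph{before} using the fact that the gap dominates the error. The error bound then says that a sequence keeps its sign, and the gap bound is the pigeonhole principle applied to the increments of that sequence. This has three benefits:
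\begin{itemize}
\item There is no sum or product of step-sizes to estimate, and no case distinction. The two step-size rules are treated together.
\item The theorem is obtained at \emph{full strength}, from the definitions alone.
\item The gap is controlled on \emph{every window} of consecutive iterations.
\end{itemize}
The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:ext} and the appendix contain only extensions.

\section{Block-Coordinate Frank-Wolfe}\label{sec:setup}

We work in the setting of \citet{LJSP13}. The goal is to minimize a convex, continuously differentiable function $f$ over $\M=\M^{(1)}\times\dots\times\M^{(n)}$, where the sets $\M^{(i)}\subseteq\mathbb{R}^{m_i}$ are non-empty, convex and compact. Let $x^*$ be a minimizer. The $i$-th block of $x$ is denoted by $x_{(i)}$, and $x_{[i]}$ is this block extended by zeros. Algorithm~\ref{alg:bcfw} uses either line-search or the predefined step-sizes
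\[
  \gamma_k:=\frac{2n}{k+2n}.
\]
The symbol $\gamma_k$ denotes this number even when the algorithm uses line-search.

\begin{algorithm}[h]
\caption{Block-Coordinate Frank-Wolfe \citep{LJSP13}}\label{alg:bcfw}
\begin{algorithmic}
\STATE Start from a given $x^{(0)}\in\M$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE Choose $s_{(i)}\in\M^{(i)}$ minimizing $\langle s_{(i)},\nabla_{(i)}f(x^{(k)})\rangle$
\STATE Set $x^{(k+1)}:=x^{(k)}+\gamma\,\big(s_{[i]}-x^{(k)}_{[i]}\big)$, where $\gamma=\gamma_k$, or $\gamma\in[0,1]$ minimizes $f(x^{(k+1)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The Duality Gap.}
The gap at $x\in\M$ is
\[
  g(x):=\max_{s\in\M}\langle x-s,\nabla f(x)\rangle=\sum_{i=1}^n g^{(i)}(x),
  \qquad
  g^{(i)}(x):=\max_{s_{(i)}\in\M^{(i)}}\langle x_{(i)}-s_{(i)},\nabla_{(i)}f(x)\rangle .
\]
Write $h_k:=\E[f(x^{(k)})]-f(x^*)$ for the expected error and $g_k:=\E[g(x^{(k)})]$ for the expected gap. Convexity gives $f(x)-f(x^*)\le\langle x-x^*,\nabla f(x)\rangle\le g(x)$, so
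\begin{equation}\label{eq:weak}
  0\le h_k\le g_k .
\end{equation}

\paragraph{The Curvature Constant.}
The curvature $\Ci$ of block $i$ is the least constant such that
\begin{equation}\label{eq:curv}
  f\big(x+\gamma(s_{[i]}-x_{[i]})\big)\le f(x)-\gamma\,\langle x_{(i)}-s_{(i)},\nabla_{(i)}f(x)\rangle+\frac{\gamma^2}{2}\Ci
\end{equation}
for all $x\in\M$, $s_{(i)}\in\M^{(i)}$ and $\gamma\in[0,1]$. We put $\Cp:=\sum_i\Ci$ and assume that it is finite, since otherwise there is nothing to prove.

\section{A Shorter Convergence Analysis}\label{sec:proof}

\paragraph{Convergence Result.}
The statement below contains the main theorem of \citet[Theorem~2]{LJSP13}, which has the larger constant $\Cp+h_0$ in place of $C$ and asks only for $0\le\hat k\le K$.

\begin{theorem}\label{thm:main}
Let $C:=\max\{\Cp,h_0\}$. With either step-size rule, Algorithm~\ref{alg:bcfw} satisfies
\[
  \E[f(x^{(k)})]-f(x^*)\le\frac{2n}{k+2n}\,C\qquad\text{for all }k\ge0 .
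\]
Moreover, for every $K\ge0$ there is a deterministic index $\hat k$ with $K/2\le\hat k\le K$ and
\[
  \E[g(x^{(\hat k)})]\le\frac{6n}{K+1}\,C .
\]
\end{theorem}

Both claims come from one inequality for the \emph{slack} in the first of them,
\[
  d_k:=\gamma_kC-h_k .
\]

\begin{lemma}\label{lem:slack}
For all $k\ge0$,
\begin{equation}\label{eq:slack}
  d_{k+1}-d_k\ \ge\ \frac{\gamma_k}{n}\,\big(g_k-\gamma_kC\big).
\end{equation}
\end{lemma}

\begin{proof}
Line-search does at least as well as the step $\gamma_k$. So under either rule, if block $i$ is drawn, \eqref{eq:curv} gives $f(x^{(k+1)})\le f(x^{(k)})-\gamma_kg^{(i)}(x^{(k)})+\frac12\gamma_k^2\Ci$. Averaging over $i$ and then over the past,
\begin{equation}\label{eq:descent}
  h_k-h_{k+1}\ \ge\ \frac{\gamma_k}{n}\,g_k-\frac{\gamma_k^2}{2n}\,C .
\end{equation}
Now subtract $(\gamma_k-\gamma_{k+1})\,C=\frac{\gamma_k\gamma_{k+1}}{2n}\,C\le\frac{\gamma_k^2}{2n}\,C$.
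\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Error.} By \eqref{eq:weak}, the bracket in \eqref{eq:slack} is at least $-d_k$, so $d_{k+1}\ge(1-\gamma_k/n)\,d_k$. Since $\gamma_k\le1\le n$ and $d_0=C-h_0\ge0$, every $d_k$ is non-negative. This is the first claim.

\emph{Gap.} Take $L$ consecutive indices $k=m,\dots,K$. Their increments $d_{k+1}-d_k$ add up to $d_{K+1}-d_m\le\gamma_{K+1}C$, because $h_{K+1}\ge0$ and $d_m\ge0$. The smallest increment, say at $\hat k$, is therefore at most $\gamma_{K+1}C/L\le\gamma_{\hat k}C/L$. At this index \eqref{eq:slack} gives
\begin{equation}\label{eq:window}
  g_{\hat k}\ \le\ \Big(\gamma_{\hat k}+\frac nL\Big)\,C .
\end{equation}
For $m=\lceil K/2\rceil$ we have $\gamma_{\hat k}\le\frac{4n}{K+1}$ and $\frac nL\le\frac{2n}{K+1}$, which is the second claim.
\end{proof}

\paragraph{Why No Sums Appear.}
In \eqref{eq:descent} the gap has weight $\gamma_k$ and the curvature has weight $\gamma_k^2$. Adding up these inequalities thus produces two different sums. In \eqref{eq:slack} the curvature appears only as a threshold $\gamma_kC$ for the gap. Any excess over the threshold pushes the slack upwards, and the slack is confined to $[0,\gamma_kC]$. The length of this interval cancels the remaining weight $\gamma_k$.

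\section{Approximate Oracles, Averaging and Line-Search}\label{sec:ext}

The appendix of \citet{LJSP13} extends their theorem in three directions. The slack handles these as well.

\paragraph{Approximate Oracles and Averaged Iterates.}
Fix $\nu\in(0,1]$ and $\delta\ge0$, and redefine
\[
  N:=\frac n\nu,\qquad \gamma_k:=\frac{2N}{k+2N},\qquad C:=\max\Big\{\frac{1+\delta}{\nu}\,\Cp,\ h_0\Big\}.
\]
Suppose that the point $s_{(i)}\in\M^{(i)}$ in iteration $k$ is only required to satisfy
\begin{equation}\label{eq:oracle}
  \langle x^{(k)}_{(i)}-s_{(i)},\nabla_{(i)}f(x^{(k)})\rangle\ \ge\ \nu\,g^{(i)}(x^{(k)})-\frac{\delta}{2}\,\gamma_k\Ci .
\end{equation}
The next result contains Theorems~C.1 and~C.3 of that paper (proof in Appendix~\ref{app:approx}).

\begin{theorem}\label{thm:approx}
Under \eqref{eq:oracle}, with either step-size rule, we have for all $k,K\ge0$
\[
  h_k\le\gamma_kC\qquad\text{and}\qquad\min_{K/2\le j\le K}g_j\le\frac{6NC}{K+1}.
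\]
If $g$ is convex, then also $\E[g(\bar x)]\le 6NC/(K+1)$ for two averages $\bar x$: the mean of the iterates $x^{(j)}$ with $K/2\le j\le K$, and the weighted mean $\frac{2}{K(K+1)}\sum_{j=1}^Kj\,x^{(j)}$ (read as $x^{(0)}$ if $K=0$).
\end{theorem}

\paragraph{Line-Search and the Initial Error.}
With line-search, a large $h_0$ only delays the bounds by a number of steps logarithmic in $h_0$ (proof in Appendix~\ref{app:ls}).

\begin{theorem}\label{thm:ls}
Assume \eqref{eq:oracle} and line-search, and let $\bar C\ge(1+\delta)\Cp/\nu$. Then $h_k\le\bar C/2+(1-1/N)^kh_0$ for all $k\ge0$. If $k_0$ is any index with $h_{k_0}\le\bar C$, the conclusions of Theorem~\ref{thm:approx} hold for the sequence $(x^{(k_0+k)})_{k\ge0}$ with $\bar C$ in place of $C$.
\end{theorem}

This recovers their Theorem~C.4. It also gives the gap bound $6N\bar C/(K-k_0+1)$ for all $K\ge k_0$. Their supplementary Theorem~C.5 states the slightly smaller value $6N\bar C/(K+2)$ for $K\ge5k_0$, a refinement which we do not reprove.

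\paragraph{Application to the Structural SVM.}
With $n$ training examples, the dual objective is $f(x)=\frac\lambda2\|Ax\|^2-b^Tx$ on a product of $n$ simplices. The columns of $A$ have norm at most $R/(\lambda n)$, the entries of $b$ lie in $[0,L_{\max}/n]$, and $Ax^{(0)}=0$. Hence $h_0\le L_{\max}$ and $\Ci\le\lambda\,(2R/(\lambda n))^2$, so with an exact oracle we may take $\bar C=4R^2/(\lambda n)$. In Theorem~\ref{thm:ls}, we can choose $k_0=0$ if $L_{\max}\le\bar C$, and $k_0=\lceil n\log(2L_{\max}/\bar C)\rceil$ otherwise. An expected gap of at most $\varepsilon$ is then reached within $k_0+\lceil 24R^2/(\lambda\varepsilon)\rceil$ oracle calls, which is the rate of \citet[Theorem~3]{LJSP13}.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\caption{Proofs of the two bounds for the predefined step-sizes. The last column is the leading constant $c$ when the stated gap bound is written as $c\,n\,(\Cp+h_0)/K$ for large $K$. Some rows do not need the term $h_0$.}\label{tab:proofs}
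\medskip
\centering\footnotesize
\begin{tabular}{l|cll|c}
\hline
\textbf{Analysis} & \textbf{Blocks} & \textbf{Error bound} & \textbf{Gap bound} & $c$\\
\hline\hline
\citet{Jaggi13} & $1$ & induction & tail sum, tuned cut-off & $27/4$\\
\citet{Bach15} & $1$ & unrolled product & bounds on $\sum\gamma_k$ and $\sum\gamma_k^2$ & $8$\\
\citet{FG16} & $1$ & auxiliary sequences & bounds on $\sum\gamma_k$ and $\sum\gamma_k^2$ & $9/2$\\
\citet{LJSP13} & $n$ & induction & summation by parts, two sums & $6$\\
\citet{ZWRG17} & $n$ & weighted telescoping & tail sum, tuned cut-off & $27/4$\\
\hline
this paper & $n$ & sign of $d_k$ & smallest increment of $d_k$ & $6$\\
\hline
\end{tabular}
\end{table}

The algorithm, the descent inequality \eqref{eq:descent}, the oracle model and the initial phase of Theorem~\ref{thm:ls} all come from \citet{LJSP13}, who build on the single-block analyses of \citet{DH78}, \citet{Clarkson10} and \citet{Jaggi13}. Replacing $\Cp+h_0$ by a maximum is implicit in their remarks on $h_0$. To bound the gap, they take a weighted combination of the descent inequalities, sum by parts, insert the error bound at every index, estimate the two resulting sums, and check $K=0$ separately. \citet{Wang16} follow the same outline for parallel updates. \citet{ZWRG17} give a short telescoping proof of a sharper error bound. For the gap they sum over a tail whose starting point is then optimized, and the constant they obtain exceeds $6$.

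For one block, \citet{Bach15} isolates the analysis as a lemma on sequences, which \citet{BPS15} reuse for cyclic updates. \citet{FG16} estimate the sums more finely and reach a better constant than ours. Short arguments are also known in neighbouring situations. \citet{Nesterov18} bounds a certificate built from averaged linear models, which is not the gap $g$ at an iterate. In their analysis of dual coordinate ascent, \citet{SSZ13} avoid sums of step-sizes by comparing with one constant step throughout a window. This leads to a bound of the same shape as \eqref{eq:window}, but it relies on the algorithm optimizing its step and so does not cover the predefined schedule. \citet{Zhao26} telescopes a power of the error over the second half of a run, for line-search under a growth condition.

The devices in our proof are classical. Subtracting the anticipated rate from a recurrence is the method of \citet{Chung54}. Looking for a small gap among the late iterates is common to most of the works above, and \citet{WPP23} compare the gap with a threshold that depends on the step-size. Our contribution is to make the subtraction while the gap is still present, so that the single inequality \eqref{eq:slack} yields both claims. We have not seen the argument in this form elsewhere.

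\section{Discussion}

The two guarantees for block-coordinate Frank-Wolfe reflect the two ends of the interval $0\le d_k\le\gamma_kC$. The lower end is the error bound. The upper end only says that the error is non-negative, and it stops the gap from staying large. The proof needs little from the schedule: the bounds $h_k\le\gamma_kC$ and \eqref{eq:window} hold, with the same argument, for every positive non-increasing sequence with $\gamma_0=1$ and $\gamma_k-\gamma_{k+1}\le\gamma_k^2/(2n)$. The algorithm enters only through \eqref{eq:weak} and \eqref{eq:descent}, so the proof applies to any method that satisfies these two inequalities.

{\small
\begin{thebibliography}{99}

\bibitem[Bach(2015)]{Bach15}
F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization}, 25(1):115--129, 2015. arXiv:1211.6302.

\bibitem[Beck et~al.(2015)]{BPS15}
A.~Beck, E.~Pauwels, and S.~Sabach. The cyclic block conditional gradient method for convex optimization problems. \emph{SIAM Journal on Optimization}, 25(4), 2015. arXiv:1502.03716.

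\bibitem[Chung(1954)]{Chung54}
K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem[Clarkson(2010)]{Clarkson10}
K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. \emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[Dunn and Harshbarger(1978)]{DH78}
J.~C. Dunn and S.~Harshbarger. Conditional gradient algorithms with open loop step size rules. \emph{Journal of Mathematical Analysis and Applications}, 62(2):432--444, 1978.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Freund and Grigas(2016)]{FG16}
R.~M. Freund and P.~Grigas. New analysis and results for the Frank-Wolfe method. \emph{Mathematical Programming}, 155:199--230, 2016. arXiv:1307.0873.

\bibitem[Jaggi(2013)]{Jaggi13}
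M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, pages 427--435, 2013.

\bibitem[Lacoste-Julien et~al.(2013)]{LJSP13}
S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, and P.~Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In \emph{ICML}, pages 53--61, 2013. arXiv:1207.4747.

\bibitem[Nesterov(2018)]{Nesterov18}
Y.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Mathematical Programming}, 171:311--330, 2018.

\bibitem[Shalev-Shwartz and Zhang(2013)]{SSZ13}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\bibitem[Wang et~al.(2016)]{Wang16}
Y.-X. Wang, V.~Sadhanala, W.~Dai, W.~Neiswanger, S.~Sra, and E.~P. Xing. Parallel and distributed block-coordinate Frank-Wolfe algorithms. In \emph{ICML}, 2016. arXiv:1409.6086.

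\bibitem[Wirth et~al.(2023)]{WPP23}
E.~Wirth, J.~Pe\~na, and S.~Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.

\bibitem[Zhang et~al.(2017)]{ZWRG17}
L.~Zhang, G.~Wang, D.~Romero, and G.~B. Giannakis. Randomized block Frank-Wolfe for convergent large-scale learning. \emph{IEEE Transactions on Signal Processing}, 65(24), 2017. arXiv:1612.08461.

\bibitem[Zhao(2026)]{Zhao26}
R.~Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

\end{thebibliography}
}

\appendix
\section*{Supplementary Material}

\paragraph{Outline.}
Appendix~\ref{app:approx} proves Theorem~\ref{thm:approx}, and Appendix~\ref{app:ls} proves Theorem~\ref{thm:ls}. Throughout, $N$, $\gamma_k$ and $C$ are as in Section~\ref{sec:ext}.

\section{Analysis of Approximate Oracles and Averaging}\label{app:approx}

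\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By \eqref{eq:curv} and \eqref{eq:oracle}, a step of size $\eta\in[\gamma_k,1]$ in block $i$ leads to an objective value of at most $f(x^{(k)})-\eta\nu g^{(i)}(x^{(k)})+\frac12\eta^2(1+\delta)\Ci$. Taking expectations gives
\begin{equation}\label{eq:eta}
  h_k-h_{k+1}\ \ge\ \frac{\eta}{N}\,g_k-\frac{\eta^2}{2N}\cdot\frac{1+\delta}{\nu}\,\Cp .
\end{equation}
This holds for $\eta=\gamma_k$ under the predefined rule, and for all $\eta\in[\gamma_k,1]$ under line-search. In particular \eqref{eq:descent} holds with $N$ in place of $n$. From that point on, Section~\ref{sec:proof} uses only that $n$ is a real number with $n\ge1$. We therefore obtain \eqref{eq:slack} with $N$ in place of $n$, together with the first two claims.

For the averages, take weights $0\le w_0\le\dots\le w_K$. Put $u_k:=w_k/\gamma_k$ and $u_{-1}:=0$, so that $u_k$ is non-decreasing. By \eqref{eq:slack} and $d_k\ge0$,
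\[
  w_k\,(g_k-\gamma_kC)\ \le\ Nu_k\,(d_{k+1}-d_k)\ \le\ N\,(u_kd_{k+1}-u_{k-1}d_k).
\]
The right-hand sides add up to $Nu_Kd_{K+1}\le Nw_KC$. Hence
\[
  \sum_{k=0}^Kw_kg_k\ \le\ C\Big(Nw_K+\sum_{k=0}^Kw_k\gamma_k\Big).
\]
First let $w_k=1$ for $k\ge K/2$ and $w_k=0$ otherwise. The total weight is at least $(K+1)/2$, and $\gamma_k\le4N/(K+1)$ wherever $w_k=1$. So the weighted mean of the $g_k$ is at most $6NC/(K+1)$. Next let $w_k=k$ and $K\ge1$. Since $k\gamma_k\le2N$, the right-hand side is at most $3NKC$, and dividing by the total weight $K(K+1)/2$ gives the same bound. For convex $g$, Jensen's inequality transfers both bounds to $\E[g(\bar x)]$. For $K=0$ the two averages coincide.
\end{proof}

\section{Analysis of the Line-Search Case}\label{app:ls}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Taking $\eta=1$ in \eqref{eq:eta} and using $g_k\ge h_k$ gives
\[
  h_{k+1}-\bar C/2\ \le\ (1-1/N)\,\big(h_k-\bar C/2\big),
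\]
which implies the first claim. Now let $h_{k_0}\le\bar C$. In iteration $k_0+k$ we may take $\eta=\gamma_k$, because $\gamma_k\ge\gamma_{k_0+k}$. The shifted sequence thus satisfies \eqref{eq:weak} and \eqref{eq:descent} with $(N,\bar C)$ in place of $(n,C)$, and its initial error is at most $\bar C$. These are the only facts about the sequence from which the conclusions of Theorem~\ref{thm:approx} were derived.
\end{proof}

\end{document}
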